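# Approximating the Least 2-Norm Solution of Linear Programs in Polynomial Time with Storage Governed by Treewidth and Precision

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Let a solvable linear program with integer data have $N$ rows and columns in all, and let the row-column graph of its matrix have treewidth $\tau-1$. Suppose that $N$, the data and the subdeterminants of the matrix are at most $2^L$ in absolute value. For each fixed $\gamma>0$ we compute the least 2-norm solution to within $2^{-L}$, deterministically, in time polynomial in $N$ and $L$, with $O(\tau N^\gamma L)$ bits of working storage. No decomposition of the graph has to be supplied. For a convex quadratic program with $O(L)$-bit data and a Karush-Kuhn-Tucker point of norm at most $2^L$, the same resources suffice to satisfy the optimality conditions to within $2^{-L}$, with no assumption on subdeterminants. On $N$-vertex graphs excluding a fixed minor, this gives polynomial time and $O(N^{1/2+\gamma})$ storage for directed reachability, maximum bipartite matching, and the optimal cost of feasible flow problems with polynomially bounded integer data. The degree of the time bound grows as $\gamma$ decreases.

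AMS Subject Classifications: 90C05, 90C20, 90C33, 68Q25

Key Words: Linear programs, least 2-norm solution, error bounds, treewidth, sublinear storage

## 1. Introduction

The subject of this paper is the pair of dual linear programs

$$\min_x\{cx \mid Ax\ge b,\ x\ge0\},\qquad \max_u\{bu\mid A^Tu\le c,\ u\ge 0\}\tag{1.1}$$

where $A$ is a large sparse $m\times n$ matrix. Mangasarian and De Leone [19] treated programs too large for pivotal codes by combining a strongly convex perturbation, an error bound valid at arbitrary points, and a geometric sequence of inexactly solved subproblems. Their inner method, successive overrelaxation, stores only a few vectors of length $N:=m+n$. Their rates count subproblems and give no bound on the total work. This raises the question of how little storage is compatible with solving a sparse program in polynomial time. We show that one often need not store even a single vector.

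Join row $i$ to column $j$ when $A_{ij}\neq0$, and let $\tau-1$ be the treewidth of this graph. Suppose that (1.1) is solvable and has integer data, and that $N$, the data and the subdeterminants of $A$ are bounded by $2^L$. Theorem 4.2 computes the least 2-norm solution to within $2^{-L}$, and the optimal value exactly, in polynomial time and

$$O(\tau N^\gamma L)\ \text{ bits, for any fixed } \gamma>0.\tag{1.2}$$

For a planar graph and $L=O(\log N)$ this is about $N^{1/2+\gamma}$ bits. Theorem 4.1 gives the same bound for approximate solutions of convex quadratic programs, with a bound on the size of a solution replacing the bound on subdeterminants.

The bound (1.2) is sublinear only when $\tau L$ is well below $N$, and the running time is a polynomial of high degree, so these are complexity results rather than practical methods. Remarks 4.4 and 4.5 show that reducing the power of $\tau$, or removing the factor $L$, would settle long-standing questions in complexity theory.

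The proof has two parts. In Section 2 a hierarchy of separators is given. We follow a path of centers as in [16], but retain only the components of each iterate that lie on a separator. A relative error bound (Lemma 2.1) shows that the other components can be rebuilt well enough for the next Newton step, however ill-conditioned the problem is. In Section 3 we find the separators. Here there is an apparent circularity, since we find separators by solving linear programs, and we need separators to solve linear programs in small storage. We break it by adding one vertex at a time and using a slightly oversized separator to compute a smaller one.

The closest earlier result on linear programs is due to Liu, Nguyen and Yang [18]. Their randomized method for polynomially conditioned matrices uses storage proportional to the number of variables times the precision. They identify directed reachability as an obstacle to sublinear storage in general. Dong, Lee and Ye [9] exploit small treewidth to save time, while storing the iterate and a factorization. Cutting-plane methods can be nested [5], but their storage is quadratic in the size of each block, which gives no saving for planar separators. We know of no earlier polynomial-time method with sublinear storage for planar linear programs, even at inverse polynomial accuracy.

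Sublinear bounds in polynomial time are known for particular graph problems. On planar graphs, storage $N^{1/2+\gamma}$ or less suffices for reachability [3,12] and for shortest paths and bipartite perfect matching [7]. When a suitable decomposition is supplied, reachability takes about $N^{2/3}$ storage on graphs excluding a fixed minor [6], and $O(\tau\log N)$ storage in terms of the width [14]. Tree decompositions can be found in logarithmic storage for constant $\tau$ [10]. For growing $\tau$, Izumi and Otachi [13] obtain width $O(\tau N^{1/2}\log N)$ in small storage. Theorem 3.5 lowers this to $O(\tau N^\gamma)$.

Several ideas are borrowed. Elimination along separators is nested dissection [11], and recomputation along separators goes back to [17]. Lemma 3.3 is a deterministic, small-storage form of the cut-matching game of Khandekar, Rao and Vazirani [15]. Lemma 3.4 follows an idea of Robertson and Seymour [23]. Adding one vertex at a time is the iterative compression of [20].

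Our notation is as follows. The scalar product is written $xy$, the 2-norm is $\|\cdot\|$, $e$ is a vector of ones, and $x_+$ is the positive part of $x$. Quotients, powers and logarithms of vectors are componentwise, as is the product $x\circ y$. Positive definite and semidefinite matrices need not be symmetric. The graph of a square matrix $M$ joins $i\ne j$ when $M_{ij}\ne0$ or $M_{ji}\neq0$. A number is *$L$-short* if it is an integer multiple of $2^{-L}$ of absolute value at most $2^L$. The integer $L\geq1$ is part of the input, and "polynomial" means polynomial in $N$ and $L$.

All algorithms are deterministic. The input is read-only, the output is write-only, and *storage* is the number of bits of work space. We use three standard facts.

(F1) A fixed number of polynomial-time computations, each reading the outputs of earlier ones, can be performed in polynomial time with storage of the order of the sum of their storages, plus a logarithmic term. Intermediate outputs are never written down. Each of their bits is recomputed when it is needed.

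(F2) A loop that hands $\sigma$ bits from one pass to the next, including its counter, needs the storage of one pass plus $O(\sigma)$.

(F3) The connected components of an undirected graph can be found in polynomial time and logarithmic storage [21].

Finally, a *$(d,s)$-dissection* of a graph assigns to each vertex a level in $\{1,\dots,d\}$ so that, for each $j$, every component of the subgraph induced by the levels $\le j$ has at most $s$ vertices of level $j$. Subgraphs inherit dissections. If the graph is connected, its set $S$ of vertices of level $d$ has at most $s$ elements, and deleting $S$ leaves a $(d-1,s)$-dissection. For $d=0$ the graph is empty. The depth $d$ is always a constant, on which implied constants and degrees of polynomials may depend.

## 2. Error Bounds and a Small-Storage Scheme for Strongly Monotone Problems

We work with the linear complementarity problem

$$z\ge0,\qquad Mz+q\ge0,\qquad z(Mz+q)=0\tag{2.1}$$

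of order $N$. Our main assumption in this section is

$$N\le2^L,\qquad M\text{ and }q\text{ have }L\text{-short entries},\qquad zMz\ge2^{-L}\|z\|^2\ \text{ for all }z.\tag{2.2}$$

This remains true when $L$ is increased. Hence any result below with accuracy $2^{-L}$ also gives accuracy $2^{-CL}$, for any constant $C$, at the same order of cost.

Let $M$ be positive definite and $t>0$. The *center* of $(M,q,t)$ is the solution $z^*>0$ of $Mz+q=t/z$. It exists and is unique, because $z\mapsto Mz+q-t/z$ is the sum of a strongly monotone affine map and the subdifferential of the closed convex function $-t\sum\log z_i$. For positive vectors define the residual and the relative distance

$$r(z):=\|z\circ(Mz+q)/t-e\|,\qquad \delta(z,z'):=\|\log z-\log z'\|.\tag{2.3}$$

Let $S$ be an index set with complement $J$. The *completion* of $z_S$ is the vector $\hat z$ for which $\hat z_S=z_S$ and $\hat z_J$ is the center of $(M_{JJ},\,q_J+M_{JS}z_S,\,t)$.

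Parts (a) and (c) of our first lemma are estimates of a familiar interior-point type. Part (b) is what allows $z_J$ to be discarded.

**2.1 Lemma** (Relative error bounds) Let $M$ be positive definite, let $z^*$ be the center of $(M,q,t)$, and let $z>0$.

(a) If $r(z)\le1/4$, then $\delta(z,z^*)\le2r(z)$.

(b) If $r(z)\le1/4$, then for any $S$ the completion $\hat z$ of $z_S$ satisfies $\delta(\hat z,z^*)\le4r(z)$.

(c) If $\delta(z,z^*)\le1/10$, then the solution $z'$ of the Newton equation

$$\big(M+t\,\mathrm{diag}(z)^{-2}\big)z'=2t/z-q\tag{2.4}$$

is positive and satisfies $r(z')\le2\delta(z,z^*)^2$.

**Proof** Put $p:=z^*/z$ and $\alpha:=\|p-e\|$.

(a) Monotonicity gives $(z-z^*)(Mz+q-t/z^*)\ge0$. This can be rewritten as

$$\sum_i\frac{(1-p_i)^2}{p_i}\le(e-p)\big(z\circ(Mz+q)/t-e\big).$$

The left side is at least $\alpha^2/(1+\alpha)$, and the right side is at most $\alpha r$, where $r=r(z)$. Hence $\alpha\le r/(1-r)<1$, and

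$$\|\log p\|\le\frac{\alpha}{1-\alpha}\le\frac r{1-2r}\le2r.$$

(b) The residual of $z_J$ for $(M_{JJ},q_J+M_{JS}z_S,t)$ is the norm of a subvector of the vector defining $r(z)$. Applying (a) to this smaller problem gives $\delta(z,\hat z)\le2r(z)$. Now use (a) for the whole problem and the triangle inequality.

(c) From (2.4) and the equation for $z^*$,

$$\big(M+t\,\mathrm{diag}(z)^{-2}\big)(z'-z^*)=-(t/z)\circ(p+1/p-2e).$$

Taking the scalar product with $z'-z^*$ yields $\|(z'-z^*)/z\|\le\|p+1/p-2e\|$. Since $|\log p_i|\le1/10$, we have

$$0\le p_i+1/p_i-2\le0.2|\log p_i|,\qquad |p_i-1|\le1.2|\log p_i|.$$

Thus $\|z'/z-e\|\le1.4\,\delta(z,z^*)<1$, and so $z'>0$. Finally, (2.4) gives

$$z'\circ(Mz'+q)/t-e=-(z'/z-e)^2,$$

whose norm is at most $1.96\,\delta(z,z^*)^2$. ∎

The completion may have a very large residual in the rows $S$. This does no harm, because (c) requires only a small relative distance. We next solve equations such as (2.4).

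**2.2 Lemma** (Linear equations) Let a matrix $H$ and a vector $g$ satisfy (2.2) in place of $M$ and $q$, and let a $(d,s)$-dissection of the graph of $H$ be given. Then $H^{-1}g$ can be computed to within $2^{-L}$ in polynomial time and $O(sL)$ storage.

**Proof** We may assume $s\le N$. First consider an integer matrix of order at most $s$ with $O(L)$-bit entries. Its determinant has $O(sL)$ bits. Modulo a prime greater than $s$, the traces of its first $s$ powers can be found by repeated matrix-vector products, starting from each unit vector in turn. Newton's identities then give the determinant modulo that prime. This stores $O(s)$ residues. Run through the first $O(sL)$ such primes, each of $O(L)$ bits, and accumulate the result by Chinese remaindering. This gives the determinant in polynomial time and $O(sL)$ storage. By Cramer's rule, a nonsingular system of this size can be solved to $O(L)$ binary places, one component at a time, within the same bounds.

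We now use induction on $d$, the case $d=0$ being empty. By (F3) we may assume that the graph is connected. Let $S$ be the vertices of level $d$ and $J$ the others. The solution $y=H^{-1}g$ satisfies

$$Ky_S=g_S-H_{SJ}H_{JJ}^{-1}g_J,\qquad y_J=H_{JJ}^{-1}(g_J-H_{JS}y_S),\tag{2.5}$$

where $K:=H_{SS}-H_{SJ}H_{JJ}^{-1}H_{JS}$. For $z=(v,-H_{JJ}^{-1}H_{JS}v)$ we have $vKv=zHz\ge2^{-L}\|v\|^2$. Thus $\|K^{-1}\|\le2^L$, and every matrix and vector in (2.5) has norm $2^{O(L)}$.

By induction, applied to $H_{JJ}$ with one right side at a time, we can compute $K$ and the right side of the first equation to within $2^{-CL}$. We solve the resulting system by Cramer's rule, and then obtain $y_J$ by induction, both to within $2^{-CL}$. The total error is $2^{-CL+O(L)}$, where the implied constant does not depend on $C$. A sufficiently large constant $C$ gives the required accuracy, and (F1) gives the time and storage. ∎

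We can now give the scheme.

**2.3 Theorem** (Strongly monotone problems with a given dissection) Let (2.2) hold, and let a $(d,s)$-dissection of the graph of $M$ be given. Each of the following can be computed to within $2^{-L}$ in polynomial time and $O(sL)$ storage:

(a) the center of $(M,q,\bar t)$, for any $L$-short $\bar t>0$;

(b) the solution $\bar z$ of (2.1).

**Proof** (a) We use induction on $d$, the case $d=0$ being empty. Assume that the graph is connected, and let $S$ and $J$ be as in the previous proof. Put $\rho:=2^{4L}$ and $t_0:=2^{21L}$. For $\bar t\le t\le t_0$ let

$$q(t):=q+(t-\bar t)e/\rho,$$

and let $z(t)$ be the center of $(M,q(t),t)$. We seek $z(\bar t)$.

We first bound this path. For $z=z(t)$,

$$z(Mz+q)+(t-\bar t)\,ez/\rho=Nt.$$

If $\|z\|>\rho$, then $z(Mz+q)\ge\|z\|(2^{-L}\|z\|-\|q\|)>N\bar t$. The identity then forces $t>\bar t$ and $ez<N\rho$. Hence in all cases

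$$\|z(t)\|\le N\rho.\tag{2.6}$$

Since $z(t)=t/(Mz(t)+q(t))$, every component of $z(t)$ lies between $2^{-O(L)}$ and $2^{O(L)}$. The same is true of any point within relative distance 1 of the path.

Divide each interval $[2^j,2^{j+1}]$ into $2^h$ equal parts, where $2^h$ is the least power of two that is at least $400N$. Let $t_0,t_1,\dots$ be the division points in $(\bar t,t_0]$ in decreasing order, followed by $O(L)$ copies of $\bar t$. This sequence has $O(NL)$ terms, all $O(L)$-short, and $1\le t_i/t_{i+1}\le1+1/(400N)$. Write $r_i(\cdot)$ for the residual belonging to $(M,q(t_i),t_i)$. By (2.6),

$$r_{i+1}(z(t_i))=\frac{t_i-t_{i+1}}{t_{i+1}}\,\|e-z(t_i)/\rho\|\le\frac1{200}.$$

Lemma 2.1(a) therefore gives

$$\delta(z(t_i),z(t_{i+1}))\le1/100.\tag{2.7}$$

We define points $z^i>0$, of which only $z^i_S$ is stored. Let $z^0:=\rho e$. Pass $i$ consists of three steps.

(i) Compute an approximation $\hat z^i$ to the completion of $z^i_S$ for $(M,q(t_i),t_i)$. This uses the induction hypothesis for $M_{JJ}$.

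(ii) Compute an approximate solution $z^{i+1}$ of (2.4) for $(M,q(t_{i+1}),t_{i+1})$ at the point $\hat z^i$. This uses Lemma 2.2. The matrix has the same graph as $M$, and it differs from $M$ by a nonnegative diagonal matrix.

(iii) Store $z^{i+1}_S$.

Put $\eta:=2^{-L}/(800N\rho)$. The data of (2.4) and the results of (i) and (ii) are rounded to $CL$ binary places, where $C$ is a constant that does not depend on $i$. Within relative distance 1 of the path, the logarithm and the residual have Lipschitz constants $2^{O(L)}$, and the inverse of the matrix in (2.4) has norm at most $2^L$. We can therefore choose $C$ so that inexactness in (i) adds at most $\eta$ to the relative distance, while inexactness in (ii) preserves positivity and adds at most $\eta$ to the residual.

We claim that $\theta_i:=r_i(z^i)\le1/400$ for all $i$. Initially,

$$\theta_0=\|\rho^2Me+\rho q-\bar te\|/t_0\le2^{12L}/t_0\le1/400.$$

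If the claim holds for $i$, then Lemma 2.1(b) gives

$$\delta(\hat z^i,z(t_i))\le4\theta_i+\eta.\tag{2.8}$$

Together with (2.7), this gives $\delta(\hat z^i,z(t_{i+1}))\le1/40$. Lemma 2.1(c) then gives $\theta_{i+1}\le1/800+\eta\le1/400$. This proves the claim, and it also keeps all the points within relative distance 1 of the path.

Once $t_i=\bar t$, the same argument gives

$$\theta_{i+1}\le2(4\theta_i+\eta)^2+\eta\le\theta_i/5+2\eta.$$

After $O(L)$ further passes we have $\theta_i\le3\eta$, and we output $\hat z^i$. By (2.6) and (2.8), its distance from $z(\bar t)$ is at most $26\eta N\rho\le2^{-L}$.

By (F1), one pass takes polynomial time and $O(sL)$ storage. In particular, neither $\hat z^i$ nor $z^{i+1}$ is written down in full. Only $z^i_S$ and $i$ are handed on, so (F2) completes the induction.

(b) For the center $z^*$ of $(M,q,t)$ we have, as in [19, Corollary 2.4],

$$2^{-L}\|z^*-\bar z\|^2\le(z^*-\bar z)M(z^*-\bar z)\le z^*(Mz^*+q)=Nt.$$

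Apply (a) with $\bar t=2^{-6L}$ and with $6L$ in place of $L$. ∎

Strong monotonicity will be supplied by a perturbation. The optimal pairs $z=(x,u)$ of (1.1) are the solutions of (2.1) for

$$M=\begin{pmatrix}Q&-A^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix}\tag{2.9}$$

with $Q=0$. In this case the graph of $M$ is the row-column graph of $A$.

**2.4 Lemma** (Perturbation bounds) Let $M$ be positive semidefinite, let $\bar z$ solve (2.1), and let $z_\varepsilon$ solve (2.1) with $M+\varepsilon I$ in place of $M$, where $\varepsilon>0$. Then

$$\|z_\varepsilon\|\le\|\bar z\|,\qquad (z_\varepsilon-\bar z)M(z_\varepsilon-\bar z)\le\varepsilon\|\bar z\|^2,\tag{2.10}$$

$$Mz_\varepsilon+q\ge-\varepsilon z_\varepsilon,\qquad z_\varepsilon(Mz_\varepsilon+q)=-\varepsilon\|z_\varepsilon\|^2.\tag{2.11}$$

For the linear programs (1.1), with optimal value $\omega$,

$$\omega-\varepsilon\|\bar z\|^2\le cx_\varepsilon\le bu_\varepsilon\le\omega+\varepsilon\|\bar z\|^2.\tag{2.12}$$

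**Proof** The relations (2.11) restate the definition of $z_\varepsilon$. Complementarity in the two problems gives $(z_\varepsilon-\bar z)\big(M(z_\varepsilon-\bar z)+\varepsilon z_\varepsilon\big)\le0$, which implies (2.10). For (1.1), the relations (2.11) read

$$Ax_\varepsilon\ge b-\varepsilon u_\varepsilon,\qquad A^Tu_\varepsilon\le c+\varepsilon x_\varepsilon,\qquad cx_\varepsilon-bu_\varepsilon=-\varepsilon\|z_\varepsilon\|^2.$$

Hence $cx_\varepsilon\ge\bar uAx_\varepsilon\ge\omega-\varepsilon\bar uu_\varepsilon$ and $bu_\varepsilon\le u_\varepsilon A\bar x\le\omega+\varepsilon\bar xx_\varepsilon$. Now (2.12) follows from (2.10). ∎

## 3. Computing a Dissection in Small Storage

Theorem 2.3 needs a dissection. In this section we use the theorem itself to construct one. The first two lemmas turn a dissection into an algorithm for disjoint paths. The next two turn that algorithm into a separator whose size depends on the treewidth. All graphs have at most $N$ vertices, where $N\ge2$.

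**3.1 Lemma** (Matchings) Given a bipartite graph $B$ with a $(d,s)$-dissection, a maximum matching can be computed in polynomial time and $O(s\log N)$ storage.

**Proof** Let $A$ be the edge-vertex incidence matrix of $B$. By König's theorem, the size $\nu(B)$ of a maximum matching is the value of (1.1) with $b=e$ and $c=e$, and there is an optimal pair with entries 0 and 1. The graph of (2.9) is $B$ with every edge subdivided. Give the new vertices level 1 and raise all other levels by one. This is a $(d+1,s)$-dissection. By (2.12) and Theorem 2.3, with $L=O(\log N)$, we can compute $\nu(B)$ with error less than $1/2$, and hence exactly. The same applies to every subgraph of $B$.

We construct the matching by induction on $d$. Assume that $B$ is connected, and let $S$ be its vertices of level $d$. Starting with $D=\emptyset$, consider in turn each $v\in S$ that is not yet in $D$. If $\nu(B-D-v)=\nu(B-D)$, add $v$ to $D$. Otherwise $v$ has a neighbor $v'\notin D$ with $\nu(B-D-v-v')=\nu(B-D)-1$. Output the edge $vv'$ and add both ends to $D$.

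At the end $S\subseteq D$ and $|D|\le2s$. The edges already output, together with any maximum matching of $B-D$, form a maximum matching of $B$. Since $B-D$ has a $(d-1,s)$-dissection, the induction hypothesis applies to it. ∎

**3.2 Lemma** (Disjoint paths or a cut) Let $G$ be a directed or undirected graph, given with a $(d,s)$-dissection of its underlying undirected graph. Let $W_1,W_2$ be disjoint sets of $k$ vertices each. In polynomial time and $O((s+k)\log N)$ storage one can find either

(a) a pairing of $W_1$ with $W_2$ that is realized by $k$ vertex-disjoint paths, or

(b) a set $X$ of fewer than $k$ vertices that meets every path from $W_1$ to $W_2$.

**Proof** Regard an undirected edge as two arcs. Form a bipartite graph $B$ with vertices $v^+$ for $v\notin W_2$ and $v^-$ for $v\notin W_1$. It has an edge $u^+v^-$ for each arc $uv$ for which both ends exist, together with the matching

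$$E_0:=\{v^+v^-\mid v\notin W_1\cup W_2\}.$$

Giving $v^\pm$ the level of $v$ defines a $(d,2s)$-dissection of $B$.

Disjoint paths from $W_1$ to $W_2$ may be taken to have no interior vertex in $W_1\cup W_2$. Such paths correspond to disjoint $E_0$-augmenting paths in $B$. Their maximum number is therefore $\pi(G)=\nu(B)-|E_0|$, which Lemma 3.1 computes. If $\pi(G)=k$, the maximum matching is perfect. Following it alternately with $E_0$ from each vertex of $W_1$ gives (a).

Otherwise start with $X=\emptyset$. While $\pi(G-X)>0$, add to $X$ a vertex whose deletion lowers $\pi(G-X)$. Such a vertex exists by Menger's theorem, and the formula for $\pi$ remains valid when terminals are deleted. At the end $|X|=\pi(G)<k$, which gives (b). ∎

Fix $d\ge2$, and for a positive integer $\tau$ set

$$\begin{gathered}a:=\lceil N^{1/d}\rceil,\qquad \Lambda:=24da^2,\qquad T:=4\Lambda\lceil\log_24N\rceil,\\ w:=22T\tau,\qquad s:=4aw,\qquad\sigma:=(s+wT)\log N.\end{gathered}\tag{3.1}$$

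We need two properties of treewidth [22]. It does not increase on passing to a subgraph. Also, if $G$ has treewidth less than $\tau$, then for every vertex set $W$ there is a set $Y$ of at most $\tau$ vertices such that each component of $G-Y$ contains at most half of $W$.

**3.3 Lemma** (Splitting a set of $w$ vertices) Let an undirected graph $G$ of treewidth less than $\tau$ be given with a $(d,s+1)$-dissection, and let $W$ be a set of $w$ vertices. In polynomial time and $O(\sigma)$ storage one can find a partition of $W$ into equal halves $W_1,W_2$, and a set $X$ with $|X|<w/2$ that meets every path between them.

**Proof** Let $\Xi$ be a family of $N^{O(1)}$ vectors in $\{-1,1\}^W$ such that the coordinates of a uniformly chosen member are unbiased and $2d$-wise independent. Such a family can be enumerated in logarithmic storage, for instance by taking one bit of the values of each polynomial of degree less than $2d$ over the field of order $2^{\lceil\log_2N\rceil}$; see [1].

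We perform at most $T$ rounds. A completed round $j$ produces a pairing of $W$ that is realized by disjoint paths. Let $\Pi_j$ be the matrix that replaces both coordinates of each pair by their average. After $j$ rounds put $\Pi:=\Pi_j\cdots\Pi_1$, let $p_v$ $(v\in W)$ be the rows of $\Pi-ee^T/w$, and let $\psi:=\sum_v\|p_v\|^2$. Then $\sum_vp_v=0$, and initially $\psi=w-1<N$.

In each round we try every $\xi\in\Xi$. We sort $W$ by the numbers $p_v\xi$, split it into its lower and upper halves, and apply Lemma 3.2. If outcome (b) occurs, we are finished. Otherwise we keep, among the pairings obtained, one that maximizes

$$\Gamma:=\sum_{\text{pairs }uv}\|p_u-p_v\|^2.$$

Averaging along this pairing decreases $\psi$ by $\Gamma/2$.

We claim that $\Gamma\ge\psi/(2\Lambda)$. We may assume $\psi>0$. For a uniformly chosen $\xi$, the variable $Z:=\sum_v(p_v\xi)^2$ has mean $\psi$ and second moment at most $3\psi^2$. The Paley-Zygmund inequality gives $Z\ge\psi/2$ with probability at least $1/12$. For any vector $p$, the mean of $(p\xi)^{2d}$ is at most $(2d)^d\|p\|^{2d}$. Hence $(p\xi)^2>\Lambda\|p\|^2$ has probability at most $(2d/\Lambda)^d\le1/(12N^2)$. There are fewer than $N^2/2$ pairs of vertices, so some $\xi\in\Xi$ satisfies

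$$Z\ge\psi/2,\qquad (p_u\xi-p_v\xi)^2\le\Lambda\|p_u-p_v\|^2\quad\text{for all }u,v\in W.$$

For this $\xi$ let $\mu$ be a median of the numbers $p_v\xi$. Each pair has one value on each side of $\mu$, so the pairing belonging to $\xi$ satisfies

$$\Lambda\Gamma\ge\sum_{\text{pairs }uv}(p_u\xi-p_v\xi)^2\ge\sum_v(p_v\xi-\mu)^2=Z+w\mu^2\ge\psi/2.$$

This proves the claim.

Suppose that all $T$ rounds are completed. Then $\psi\le N\exp(-T/(4\Lambda))\le1/4$. Take the set $Y$ that the treewidth bound provides for $W$. Partition $W$ according to the components of $G-Y$, with each vertex of $W\cap Y$ forming a part by itself. No part has more than $w/2$ elements. Hence some union of parts has between $w/4$ and $3w/4$ elements. Let $f$ be its indicator vector, and put $g:=f-(ef/w)e$. Then $\|g\|^2\ge3w/16$ and $\|\Pi g\|\le\psi^{1/2}\|g\|\le\|g\|/2$. Consequently

$$\|\Pi f-f\|^2=\|\Pi g-g\|^2\ge3w/64>T\tau.\tag{3.2}$$

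On the other hand, a path that joins vertices with different values of $f$ must meet $Y$. Each pairing therefore has at most $\tau$ such pairs, and $\|\Pi_jf-f\|_1\le\tau$. The matrices $\Pi_j$ do not increase the 1-norm, so telescoping gives $\|\Pi f-f\|_1\le T\tau$. Since $\|\Pi f-f\|_\infty\le1$, this contradicts (3.2). Thus outcome (b) occurs within $T$ rounds.

The stored pairings occupy $O(wT\log N)$ bits. The matrix $\Pi$ is not stored. We obtain $\Pi\xi$, which determines the sorting, or any one column of $\Pi$, by applying the pairings to a single vector whose entries have $O(T)$ bits. The sum $\Gamma$ is accumulated column by column. The total storage is $O(\sigma)$. ∎

**3.4 Lemma** (A separator of size at most $s$) Let $G$ be as in Lemma 3.3, and let it have at most $ah$ vertices, where $h\ge1$. In polynomial time and $O(\sigma)$ storage one can find a set $S$ of at most $s$ vertices such that each component of $G-S$ has at most $h$ vertices.

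**Proof** We first find at most $2w$ vertices whose deletion leaves no *large* component, meaning one with more than half of the vertices of $G$. Maintain a set $W$ with $|W|\le w$, initially empty. If $G-W$ has no large component, stop. Otherwise let $C$ be the large component.

If $|W|<w$, add a vertex of $C$ to $W$. If $|W|=w$, obtain $W_1,W_2,X$ from Lemma 3.3. If $G-(W\cup X)$ has no large component, stop with $W\cup X$. Otherwise let $C'\subseteq C$ be its large component. Since $X$ meets every path from $W_1$ to $W_2$, the set $C'$ cannot have neighbors in both $W_1\setminus X$ and $W_2\setminus X$. It therefore has at most $|X|+w/2<w$ neighbors outside itself. Replace $W$ by this set of neighbors, so that $C'$ becomes the large component.

The large component never grows, and it shrinks at least once in any two consecutive steps. The procedure therefore stops after $O(N)$ steps.

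Now start with $S=\emptyset$. While $G-S$ has a component with more than $h$ vertices, apply the procedure to that component and add the result to $S$. Any two components treated are either disjoint, or nested with sizes differing by a factor of at least two. Those with sizes in $(2^jh,2^{j+1}h]$ are thus disjoint, and there are at most $a2^{-j}$ of them. At most $2a$ components are treated in all, and so $|S|\le4aw=s$. ∎

Lemma 3.4 accepts a dissection with parameter $s+1$ and returns a separator of size at most $s$. This gain of one vertex is enough for an induction.

**3.5 Theorem** (Dissection from the graph alone) For each $\gamma>0$ there are a constant $d$ and an algorithm with the following property. Given only an $N$-vertex graph $G$, whose treewidth we denote by $\tau-1$, it outputs a $(d,O(\tau N^\gamma))$-dissection in polynomial time and $O(\tau N^\gamma)$ storage.

**Proof** Choose $d\geq 2$ with $d>4/\gamma$, and suppose first that $\tau$ is known. By (3.1), both $s$ and $\sigma$ are $O(\tau N^{4/d}\log^3N)$, and hence $O(\tau N^\gamma)$.

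We prove by induction on $j=1,\dots,d$ that a $(j,s)$-dissection of any subgraph with at most $a^j$ vertices can be computed in polynomial time and $O(\sigma)$ storage. For $j=1$, give every vertex level 1. This is valid because $a\le s$.

Let $j>1$. Order the vertices of the subgraph as $v_1,v_2,\dots$, and let $G_i$ be its part induced by the first $i$ of them. We maintain a set $S_i$ such that

$$|S_i|\le s,\qquad\text{each component of }G_i-S_i\text{ has at most }a^{j-1}\text{ vertices}.\tag{3.3}$$

Start with $S_0=\emptyset$. Given $S_i$, assign level $j$ to $S_i\cup\{v_{i+1}\}$. The remainder of $G_{i+1}$ is $G_i-S_i$, and the induction hypothesis supplies a $(j-1,s)$-dissection of each of its components. We have thus computed a $(j,s+1)$-dissection of $G_{i+1}$, which is also a $(d,s+1)$-dissection. Feed it to Lemma 3.4 with $h=a^{j-1}$. The result is a set $S_{i+1}$ satisfying (3.3).

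By (F1), this step takes polynomial time and $O(\sigma)$ storage, and the dissection is never written down. Only $S_i$ and $i$ are handed on, so (F2) applies. At the end, give the last set $S_i$ level $j$ and dissect the remaining components by the induction hypothesis. This completes the induction, and the case $j=d$ covers $G$.

If $\tau$ is unknown, try the values $1,2,4,\dots$ in its place. The treewidth bound was used only to show that the procedure of Lemma 3.3 finishes within $T$ rounds. Abandon a trial value if any call of that procedure fails to finish. A trial that is not abandoned produces a valid dissection, and some value less than $2\tau$ succeeds. Run the trials without output, and then repeat the first successful one with output. ∎

**3.6 Remark** A $(d,s)$-dissection yields a tree decomposition with bags of size at most $ds$. Take one node for each $j$ and each component of the subgraph induced by the levels $\le j$. Its parent is the component for $j+1$ that contains it. Its bag consists of its own vertices of level $j$ together with the bag of its parent. Theorem 3.5 therefore gives a tree decomposition of width $O(\tau N^\gamma)$ within the same time and storage.

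## 4. Application to Quadratic Programs and the Least 2-Norm Solution of Linear Programs

We now combine the two preceding sections. For a symmetric positive semidefinite $Q$, the problem (2.1), (2.9) expresses the Karush-Kuhn-Tucker (KKT) conditions of

$$\min_x\ \tfrac12xQx+cx\quad\text{subject to}\quad Ax\ge b,\ x\ge0.\tag{4.1}$$

In the two theorems below, $N=m+n\le2^L$, and $\tau-1$ is the treewidth of the graph of the matrix $M$ in (2.9). Neither $\tau$ nor a decomposition is part of the input.

**4.1 Theorem** (Convex quadratic programs) Fix $\gamma>0$. Let (4.1) have $L$-short data and a KKT point $\bar z=(\bar x,\bar u)$ with $\|\bar z\|\le2^L$. In polynomial time and $O(\tau N^\gamma L)$ storage one can compute $z=(x,u)\ge0$ such that

$$Mz+q\ge-2^{-L}e,\qquad|z(Mz+q)|\le2^{-L}.\tag{4.2}$$

If $Q=0$, then also $|cx-c\bar x|\le2^{-L}$. If the least eigenvalue of $Q$ is at least $2^{-L}$, then also $\|x-\bar x\|\le2^{-L}$.

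**Proof** Take $\varepsilon=2^{-7L}$. By Lemma 2.4, the point $z_\varepsilon$ satisfies each asserted inequality with $2^{-2L}$ in place of $2^{-L}$. The matrix $M+\varepsilon I$ has the same graph as $M$, and it satisfies (2.2) with $O(L)$ in place of $L$. By (F1), we may feed the output of Theorem 3.5 to Theorem 2.3 and compute $z_\varepsilon$ to within $2^{-CL}$. Taking the positive part does not increase the error. A sufficiently large constant $C$ gives all the assertions. ∎

To control the distance to a particular solution of a linear program, we use the following form of Hoffman's error bound. It is the sensitivity theorem of Cook, Gerards, Schrijver and Tardos [8] with a zero objective. Let $B$ be an integer matrix with $n$ columns whose subdeterminants are at most $\Delta\ge1$ in absolute value, and let $By\ge h$ be solvable. Then for each $x$ there is a solution $\hat x$ with

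$$\|x-\hat x\|_\infty\le n\Delta\,\|(h-Bx)_+\|_\infty.\tag{4.3}$$

**4.2 Theorem** (Least 2-norm solution of a linear program) Fix $\gamma>0$. Let (1.1) be solvable and have integer data. Let the data and all subdeterminants of $A$ be at most $2^L$ in absolute value. In polynomial time and $O(\tau N^\gamma L)$ storage one can compute

(a) the least 2-norm primal and dual solutions $\bar x$ and $\bar u$, each to within $2^{-L}$;

(b) the exact optimal value;

(c) the exact primal solution, if it is unique.

**Proof** The set of optimal pairs is a product, so $\bar z=(\bar x,\bar u)$ is its point of least norm. Put $K:=2^{5L}$. By Cramer's rule, the components of basic optimal solutions are at most $N2^{2L}$. Hence $\|\bar z\|\le K$.

Let $0<\varepsilon\le K^{-2}$. The primal solution set is described by

$$Ax\ge b,\qquad x\ge0,\qquad -cx\ge-\omega.$$

Expansion along the row $-c$ shows that the matrix of this system has subdeterminants at most $N2^{2L}$. By Lemma 2.4, $x_\varepsilon$ violates the system by at most $\varepsilon K^2$. The same statements hold for the dual solution set and $u_\varepsilon$. By (4.3), there is an optimal pair $\hat z$ with

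$$\|z_\varepsilon-\hat z\|\le N^{1/2}\cdot N^22^{2L}\cdot\varepsilon K^2\le\varepsilon K^3=:\beta.$$

Since $\bar z$ has least norm, $\bar z(\hat z-\bar z)\ge0$. Also $\|\hat z\|\le\|\bar z\|+\beta$ by (2.10), and $\beta\le K$. Therefore

$$\|\hat z-\bar z\|^2\le\|\hat z\|^2-\|\bar z\|^2\le2K\beta+\beta^2\le3K\beta.$$

It follows that

$$\|z_\varepsilon-\bar z\|\le\beta+(3K\beta)^{1/2}\le3K^2\varepsilon^{1/2}.\tag{4.4}$$

Choose $\varepsilon=2^{-O(L)}$ and compute $z_\varepsilon$ as in Theorem 4.1. By (4.4), this gives $\bar z$ to within $2^{-CL}$ for any prescribed constant $C$, which proves (a).

The optimal value is a rational number with denominator at most $2^L$. So is each component of a unique primal solution, since that solution is a vertex. Each such number can be recovered by continued fractions, in $O(L)$ storage, from an approximation with error at most $2^{-2L-2}$. This proves (b) and (c). ∎

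**4.3 Corollary** (Network problems) Fix $\gamma>0$. Consider a graph with $N$ vertices and no parallel arcs whose underlying undirected graph has treewidth $\tau-1$. The following can be computed in polynomial time, with no decomposition supplied:

(a) whether one given vertex is reachable from another, in $O(\tau N^\gamma)$ storage;

(b) a maximum matching, if the graph is bipartite, in $O(\tau N^\gamma)$ storage;

(c) the optimal cost of a feasible minimum cost flow problem whose costs, capacities and supplies are integers of absolute value at most $U\ge2$, in $O(\tau N^\gamma\log U)$ storage.

For graphs excluding a fixed minor, $\tau N^\gamma$ may be replaced by $N^{1/2+\gamma}$.

**Proof** Parts (a) and (b) follow from Theorem 3.5 together with Lemmas 3.2 and 3.1. For (c), write each conservation equation as two inequalities and each capacity as one more. The resulting matrix is totally unimodular and has $O(N^2)$ rows and columns. Its graph has treewidth $O(\tau)$: double each vertex in a tree decomposition, and attach a bag of bounded size for each arc. Apply Theorem 4.2(b) with $\gamma/3$ in place of $\gamma$ and with $L=O(\log NU)$. The last assertion holds because graphs excluding a fixed minor have treewidth $O(N^{1/2})$ [2]. ∎

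We close with the obstacles to improving (1.2).

**4.4 Remark** Directed reachability is a minimum cost flow problem with costs 0 and 1. Suppose that $\tau$ in Theorem 4.2 could be replaced by $\tau^{1-\alpha}$, for some $\alpha>0$ and every $\gamma$. Then reachability in arbitrary $N$-vertex graphs could be decided in polynomial time and $O(N^{1-\alpha/2})$ storage. This is the open problem noted in [18]. The best bound known to us is $N/2^{\Theta(\sqrt{\log N})}$ [4].

**4.5 Remark** The factor $L$ in Theorem 4.2 cannot be replaced by $L^\gamma$, for every $\gamma>0$, without proving $\mathrm P\ne\mathrm{PSPACE}$. To see this, recall from [24] that $t$ steps of a fixed Turing machine can be simulated by $O(t)$ applications of a fixed map $y\mapsto\min\{e,(By+h)_+\}$ with rational $B$ and $h$. The starting vector is rational and encodes the input. Since $\min\{1,\alpha_+\}=\alpha_+-(\alpha-1)_+$, the simulation is a sequence of $O(t)$ assignments $y_j^*=(\ell_j(y^*))_+$. Each $\ell_j$ is affine in a bounded number of immediately preceding variables, with linear coefficients bounded by an integer constant $C$. Put $K:=2C+2$ and consider

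$$\min_y\ \sum_jK^{-j}y_j\quad\text{subject to}\quad y_j\ge\ell_j(y)\ \text{ for all }j,\quad y\ge0.\tag{4.5}$$

For a feasible $y$ put $v:=y-y^*$. Then $v_j\ge-C\sum_{i<j}|v_i|$, and so $v_j\ge|v_j|-2C\sum_{i<j}|v_i|$. Summing gives

$$\sum_jK^{-j}v_j\ge\Big(1-\frac{2C}{K-1}\Big)\sum_jK^{-j}|v_j|.$$

Hence $y^*$ is the unique solution of (4.5). The constraint matrix is banded, so $\tau=O(1)$. After denominators are cleared, $N$ and $L$ are polynomial in $t$ and the input length, and the program can be generated in logarithmic storage. A bound of $O(\tau N^\gamma L^\gamma)$ for every $\gamma$ would therefore put every language of $\mathrm P$ in linear space. By the space hierarchy theorem, this would give $\mathrm P\ne\mathrm{PSPACE}$.

## References

1. N. Alon, L. Babai & A. Itai: "A fast and simple randomized parallel algorithm for the maximal independent set problem", Journal of Algorithms 7, 1986, 567-583.

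2. N. Alon, P. Seymour & R. Thomas: "A separator theorem for nonplanar graphs", Journal of the American Mathematical Society 3, 1990, 801-808.

3. T. Asano, D. Kirkpatrick, K. Nakagawa & O. Watanabe: "$\tilde O(\sqrt n)$-space and polynomial-time algorithm for planar directed graph reachability", Proceedings of MFCS, 2014.

4. G. Barnes, J. F. Buss, W. L. Ruzzo & B. Schieber: "A sublinear space, polynomial time algorithm for directed s-t connectivity", SIAM Journal on Computing 27, 1998, 1273-1282.

5. M. Blanchard, J. Zhang & P. Jaillet: "Memory-constrained algorithms for convex optimization via recursive cutting-planes", arXiv:2306.10096, 2023.

6. D. Chakraborty, A. Pavan, R. Tewari, N. V. Vinodchandran & L. F. Yang: "New time-space upperbounds for directed reachability in high-genus and H-minor-free graphs", Proceedings of FSTTCS, 2014.

7. D. Chakraborty & R. Tewari: "Simultaneous time-space upper bounds for certain problems in planar graphs", arXiv preprint, 2015.

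8. W. Cook, A. M. H. Gerards, A. Schrijver & É. Tardos: "Sensitivity theorems in integer linear programming", Mathematical Programming 34, 1986, 251-264.

9. S. Dong, Y. T. Lee & G. Ye: "A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path", Proceedings of STOC, 2021.

10. M. Elberfeld, A. Jakoby & T. Tantau: "Logspace versions of the theorems of Bodlaender and Courcelle", Proceedings of FOCS, 2010.

11. A. George: "Nested dissection of a regular finite element mesh", SIAM Journal on Numerical Analysis 10, 1973, 345-363.

12. T. Imai, K. Nakagawa, A. Pavan, N. V. Vinodchandran & O. Watanabe: "An $O(n^{1/2+\varepsilon})$-space and polynomial-time algorithm for directed planar reachability", Proceedings of CCC, 2013.

13. T. Izumi & Y. Otachi: "Sublinear-space lexicographic depth-first search for bounded treewidth graphs and planar graphs", Proceedings of ICALP, 2020.

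14. R. Jain & R. Tewari: "Reachability in high treewidth graphs", Proceedings of ISAAC, 2019.

15. R. Khandekar, S. Rao & U. Vazirani: "Graph partitioning using single commodity flows", Journal of the ACM 56, 2009, Article 19.

16. M. Kojima, S. Mizuno & A. Yoshise: "A polynomial-time algorithm for a class of linear complementarity problems", Mathematical Programming 44, 1989, 1-26.

17. R. J. Lipton & R. E. Tarjan: "Applications of a planar separator theorem", SIAM Journal on Computing 9, 1980, 615-627.

18. Y. Liu, H.-A. Nguyen & J. Yang: "Numerical linear algebra in linear space", arXiv:2507.02433, 2025.

19. O. L. Mangasarian & R. De Leone: "Error bounds for strongly convex programs and (super)linearly convergent iterative schemes for the least 2-norm solution of linear programs", University of Wisconsin Computer Sciences Technical Report 631, February 1986.

20. B. Reed, K. Smith & A. Vetta: "Finding odd cycle transversals", Operations Research Letters 32, 2004, 299-301.

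21. O. Reingold: "Undirected connectivity in log-space", Journal of the ACM 55, 2008, Article 17.

22. N. Robertson & P. D. Seymour: "Graph minors. II. Algorithmic aspects of tree-width", Journal of Algorithms 7, 1986, 309-322.

23. N. Robertson & P. D. Seymour: "Graph minors. XIII. The disjoint paths problem", Journal of Combinatorial Theory, Series B 63, 1995, 65-110.

24. H. T. Siegelmann & E. D. Sontag: "On the computational power of neural nets", Journal of Computer and System Sciences 50, 1995, 132-150.
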